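# Planning with Macro-Actions and a Coarse Stopwatch

Claude

*Autonomous unpublished manuscript*

## Abstract

A POMDP planner that uses macro-actions can observe their durations, which enlarges the branching factor, or hide them, which discards information. This paper determines how many distinct stopwatch readings the planner needs. Suppose that each macro-action, from each start state, is a Markov chain on at most $n$ phases, and is lazy: it stays in its current phase with at least a fixed probability. Let $H=1/(1-\gamma)$, and let $D$ bound the discounted number of decisions. For $n,D\ge4$ and $H$ at least a fixed polynomial in $n,D,M$, the best stopwatch with $M$ readings has worst-case normalized value loss

$$\Theta\big(\min\{1,\ \sqrt D\,(n\ln H/M)^2\}\big).$$

Rounding the duration to a floating-point number attains this rate, even against adaptive stopwatches designed for the model. Without laziness, $n$ is replaced by $e^{\Theta(n)}$, for large $n$ and $H$ at least a fixed polynomial in $e^n,D,M$.

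## 1 Introduction

Macro-actions shorten the planning horizon of a partially observable Markov decision process (POMDP). They also create a new observation: the time that the macro-action took. A robot that drives until it meets a wall learns from the elapsed time where it started. But durations range up to about $H=1/(1-\gamma)$, so observing them can multiply the branching factor by $H$.

Lim, Hsu and Lee [11] avoid this cost in Macro-MCVI. They build a partially observable semi-Markov decision process (POSMDP) in which durations are hidden, and leave it to the designer whether to put them back into the observation. This suggests a quantitative question. *How precisely must a planner time its macro-actions to do almost as well as with exact durations?*

For arbitrary duration laws nothing can be saved, since a duration can encode any message. The duration of a macro-action, however, is the exit time of a Markov chain. We show that for lazy chains with $n$ phases, the leading binary digits of the duration carry almost all of its value. About $nD^{1/4}\varepsilon^{-1/2}\ln H$ readings give normalized loss $\varepsilon$, where $D$ is the discounted number of decisions. For long horizons this number is also necessary in the worst case, up to a constant factor. Chains that are not lazy can count modulo small integers. The same law then holds with a factor exponential in $n$, and that too is unavoidable.

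The upper bound is constructive. A short randomized procedure, which does not use the model, turns a reading back into a plausible duration. Any policy designed for exact durations can be run on its output.

## 2 Related Works

POSMDPs go back to White [14]. ChronosPerseus [10] plans with observed durations by importance sampling, while Macro-MCVI [11] hides them. We are not aware of earlier bounds on the value lost between these extremes. Timing with constant relative precision is familiar from Weber's law in animal behavior [7].

The closest results concern quantized POMDP observations. Kara, Bayraktar and Yüksel [8] and Demirci, Kara and Yüksel [5] assume a regular observation channel and obtain losses of first order in the bin diameter. We borrow from [8] the idea of simulating a fine observation from a coarse one. Here regularity is derived from the Markov structure, the loss is of second order, it grows as the square root of the number of decisions, and there is a matching lower bound. For general channels with $d$ inputs, reduction to $M$ outputs loses mutual information at the much slower rate $M^{-2/(d-1)}$ [9]. Second-order reconstruction from binned data appears in Carter's work [4], for smooth densities bounded away from zero.

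Limits on the timekeeping of small Markov chains are known for variances [1] and eigenvalues [6, 2]. Yao [15] proved O'Cinneide's conjecture that $f(t)/t^{n-1}$ is nonincreasing for every continuous phase-type density $f$ of order $n$. This implies the continuous-time analogue of the lazy case of our Lemma 1, and we claim no novelty for that estimate. Our discrete proof is related to the polygon argument of Dmitriev and Dynkin [6], and handles periodicity with a form of Mineka's coupling [13]. Bounding Fisher information by higher derivatives is also an established technique [3].

## 3 Planning with a Stopwatch

### 3.1 Phase Models

A POSMDP has countable state and observation spaces, finitely many macro-actions, an initial belief, and a discount $\gamma\in[1/2,1)$. Macro-action $\mathbf a$, started in state $s$, ends after $t\ge1$ steps in state $s'$ with observation $\mathbf o$ with probability $p(s',\mathbf o,t\mid s,\mathbf a)$. Any missing mass corresponds to $t=\infty$.

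Rewards per step are at most $R_{\max}$ in absolute value. With $V_{\max}=HR_{\max}$, the discounted reward of a macro-action therefore satisfies

$$|\mathbf R(s,\mathbf a)|\le V_{\max}\big(1-\mathbb E[\gamma^t\mid s,\mathbf a]\big).\tag{1}$$

Let $\tau_i$ be the starting time of the $i$th macro-action. The model has *decision horizon* $D$ if $\mathbb E\sum_i\gamma^{\tau_i}\le D$ for every policy, including those that see exact durations. One can always take $D=H$. The purpose of macro-actions is to make $D$ much smaller.

The model is *$n$-phase* if, for each $(s,\mathbf a)$,

$$p(s',\mathbf o,t\mid s,\mathbf a)=(\mu P^{t-1}E)(s',\mathbf o).$$

Here $\mu$ is a distribution on at most $n$ phases, and $P,E$ are nonnegative matrices with $P\mathbf 1+E\mathbf 1=\mathbf 1$. All three may depend arbitrarily on $(s,\mathbf a)$. A phase describes whatever changes while the macro-action runs, including its controller's memory. Variables that stay fixed, such as an unknown map, do not contribute to $n$.

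Fix $\eta\in(0,1/2]$. The model is *lazy* if every $P$ has diagonal entries at least $\eta$, or is zero, as for a primitive action. Throughout, $c$ and $C$ denote positive constants that depend at most on $\eta$, and $0/0=0$. We treat two cases together by setting

$$(L,\Lambda)=\begin{cases}(1,\ n)&\text{for lazy models,}\\ (\operatorname{lcm}(1,\dots,n),\ n^5L)&\text{for general models.}\end{cases}$$

A *stopwatch with $M$ readings* reports one of $M$ symbols after each macro-action. The distribution of the symbol may depend on the current duration, on the model, and on all actions, observations and readings so far. Let $V^*$ be the optimal value with exact durations, and $V^*_q$ the optimal value with stopwatch $q$. Policies may be randomized and history dependent. The *loss* of $q$ is $(V^*-V_q^*)/V_{\max}$.

### 3.2 Smoothness of Durations

The distribution of a small chain cannot keep changing quickly, apart from periodic motion. Write $\|\cdot\|$ for the maximum absolute row sum.¹

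**Lemma 1** *Let $P$ be a substochastic matrix with at most $n$ rows, with diagonal entries at least $\eta/4$ in the lazy case. Then $Q=P^L$ satisfies, for all $k\ge1$ and all $x$,*

$$\|Q^k-Q^{k-1}\|\le \frac{C\Lambda}{k},\qquad \sum_z\frac{(Q^k(x,z)-Q^{k-1}(x,z))^2}{Q^k(x,z)+Q^{k-1}(x,z)}\le\frac{C\Lambda^2}{k^2}.\tag{2}$$

Write a duration as $t=(k-1)L+r$ with $1\le r\le L$, so that $k=t$ in the lazy case. For fixed $(s,\mathbf a)$ and $y=(r,s',\mathbf o)$, define the reweighted law

$$f(k,y)=\gamma^t\,p(s',\mathbf o,t\mid s,\mathbf a).$$

Let $\nabla f(k,y)=f(k,y)-f(k-1,y)$ and $f^{[i]}(k,y)=f(k,y)+\dots+f(k-i,y)$. The next result bounds first- and second-order Fisher information over all time scales at once.

**Theorem 1** *In an $n$-phase model, for every $(s,\mathbf a)$ and $i=1,2$,*

$$\sum_{k\ge8}\sum_y k^{2i}\,\frac{(\nabla^i f(k,y))^2}{f^{[i]}(k,y)}\le C\Lambda^{2i}.$$

## 4 The Floating-Point Stopwatch

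Let $\delta\le1$ be a power of two. Divide the integers in each octave $[2^e,2^{e+1})$ into consecutive *bins* of length $\max\{1,\delta2^e\}$. The *floating-point stopwatch* with cutoff $K\ge1$ reports $r$ and the bin of $k$ if $t\le K$, and reports overflow otherwise. It has at most

$$1+L\delta^{-1}(1+\log_2K)\tag{3}$$

readings. In the lazy case it keeps the exponent and the leading bits of $t$.

### 4.1 Reconstruction

Drawing $k$ uniformly from the reported bin replaces $f$ by a staircase, which is a first-order error. We cancel this error with a short random walk. For $k$ in the bin $\{l,\dots,l'\}$, set

$$u_k=(\max\{0,\delta k-1\})^2,\qquad v_k=\tfrac12(k-l+1)(l'-k),\qquad w_k=u_k-v_k,$$

and let $u_0=v_0=w_0=0$. The term $u_k$ blurs $k$ by a relative amount of about $\delta$. The correction $v_k$ removes the staircase exactly when $f$ is affine on the bin.

**Algorithm 1** Reconstruction of a duration from a residue $r$ and a bin $B$.

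RECONSTRUCT$(r,B)$
1. Draw $k$ uniformly from $B$.
2. With probabilities proportional to $1,\ w_k,\ w_{k-1}$, respectively stop, increase $k$ by one, or decrease $k$ by one. Repeat until stopped.
3. **return** $(k-1)L+r$.

Let $\tilde f$ be the image of $f$ when $k$ is binned and then reconstructed.

**Theorem 2** *For $\delta\le1/8$, Algorithm 1 is well defined and stops almost surely. In an $n$-phase model, for every $(s,\mathbf a)$,*

$$\sum_{k,y}f(k,y)\ln\frac{f(k,y)}{\tilde f(k,y)}\le C(\Lambda\delta)^4.$$

### 4.2 Value Loss

**Theorem 3** *In an $n$-phase model with decision horizon $D$, the floating-point stopwatch has loss at most*

$$C\sqrt D\,(\Lambda\delta)^2+2\gamma^K.$$

The first term comes from Theorem 2. Divergences add over decisions, and the loss is governed by the square root of their sum. The second term accounts for overflow. For a lazy model and $\varepsilon\le1$, taking $K=H\ln(4/\varepsilon)$ gives loss $\varepsilon$ with

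$$M=O\big(nD^{1/4}\varepsilon^{-1/2}\ln(H\ln(4/\varepsilon))\big)$$

readings, whatever the size of the state space.

Appending the reading to the macro-observation produces a POSMDP of the type studied in [11]. Macro-MCVI can therefore be run on it directly, with $M$ times as many observations.

## 5 Hard Instances

A stopwatch might hash the duration, randomize, or adapt its bins to the current belief. None of this improves the worst case.

**Theorem 4** *Let $D\ge4$ and $M\ge1$.*

*(a) If $n\ge4$ and $H\ge C(nDM)^8$, there is a finite lazy $n$-phase model with decision horizon $D$ on which every stopwatch with $M$ readings has loss at least*

$$c\min\{1,\sqrt D\,(n\ln H/M)^2\}.$$

*(b) If $n\ge C$ and $H\ge C(e^nDM)^8$, there is a finite $n$-phase model with decision horizon $D$ on which every such stopwatch has loss at least*

$$c\min\{1,\sqrt D\,(e^{cn}\ln H/M)^2\}.$$

In these instances a hidden token circles a ring, and its final position determines a quantity that the planner must predict. The key needed to interpret the duration arrives only after the stopwatch has been read.

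**Corollary 1** *Under the conditions of Theorem 4(a), the worst-case loss of the best $M$-reading stopwatch, over lazy $n$-phase models with decision horizon $D$, is*

$$\Theta\big(\min\{1,\sqrt D\,(n\ln H/M)^2\}\big).$$

*Under the conditions of Theorem 4(b), the same holds over all $n$-phase models with $e^{\Theta(n)}$ in place of $n$.*

## 6 Conclusions

For lazy macro-actions with few phases and long horizons, a floating-point duration is an optimal observation in the worst case, up to constants. The number of readings grows only logarithmically with the time horizon. This remains true without laziness, at a cost exponential in the number of phases. The bounds are useful when few variables change during a macro-action. The hard instances have large state and observation spaces, so particular small models may need fewer readings.

## Footnotes

¹ All proofs are in the supplementary material, after the references.

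# Supplementary Material

We repeatedly use the Cauchy–Schwarz inequality in the form

$$\frac{(\sum_j\alpha_j)^2}{\sum_j\beta_j}\le\sum_j\frac{\alpha_j^2}{\beta_j}\qquad(\beta_j\ge0).\tag{4}$$

## A Proof of Lemma 1

**Lemma 2** *Let $Q$ be stochastic on $N$ states, $m\ge0$ an integer, and $\theta>0$. Suppose that each $x$ has a $z$ with $Q^m(x,z)\ge\theta$ and $Q^{m+1}(x,z)\ge\theta$. Then $\|Q^k-Q^{k-1}\|\le196N(m+1)/(\theta k)$ for $k\ge1$.*

*Proof.* Fix a vector $\varphi$ with $|\varphi|\le1$. For $j\ge1$ put

$$\varphi_j=Q^j\varphi,\qquad g_j(x,p)=\nabla\varphi_j(x)+p\varphi_j(x),\qquad G_j(p)=\max_xg_j(x,p),$$

where $\varphi_0=\varphi$. Since $g_{j+1}=Qg_j$, the envelope $G_j(p)$ is nonincreasing in $j$. Also $|G_j(p)-G_j(0)|\le|p|$ and $G_1(0)\le2$.

Let $0<\beta\le2$, and suppose that $G_j(0)$ and $G_{j+m+1}(0)$ both lie in $[\beta,2\beta)$. Set $d=G_j-G_{j+m+1}$. Divide $[0,\beta/4]$ into at most $N$ intervals $I_x$, on which state $x$ attains $G_{j+m+1}$. For $p\in I_x$,

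$$d(p)=\sum_zQ^{m+1}(x,z)\big(G_j(p)-g_j(z,p)\big)=\sum_zQ^m(x,z)\big(G_j(p)-g_{j+1}(z,p)\big).$$

All terms are nonnegative. For the state $z$ in the hypothesis, both $g_j(z,p)$ and $g_{j+1}(z,p)$ thus lie in $[G_j(p)-d(p)/\theta,\ G_j(p)]$. Their difference is affine in $p$, with slope $\nabla\varphi_{j+1}(z)$.

If this slope is at least $\beta/4$, then $\int_{I_x}d\ge\theta\beta|I_x|^2/16$. Otherwise $g_{j+1}(z,p)\le\beta/2$ while $G_j(p)\ge3\beta/4$. Then $d\ge\theta\beta/4$ on $I_x$, and the same bound holds. Summing over $x$,

$$\int_0^{\beta/4}(G_j-G_{j+m+1})\,dp\ge\frac{\theta\beta^3}{256N}.$$

While $G_j(0)$ stays in $[\beta,2\beta)$, the integral $\int_0^{\beta/4}G_j$ can fall by at most $3\beta^2/8$. Hence $G_j(0)$ lies in that range for at most

$$(m+1)\Big(1+\frac{96N}{\theta\beta}\Big)\le\frac{98N(m+1)}{\theta\beta}$$

indices. If $G_k(0)>0$, summing over $\beta=2^iG_k(0)$, $i\ge0$, gives $k\le196N(m+1)/(\theta G_k(0))$. Maximize over $\varphi$. ∎

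**The first inequality in (2).** Pad $P$ with absorbing states to a stochastic matrix on $N=n+1$ states, sending the missing mass to the last state. In the lazy case, apply Lemma 2 with $m=0$ and $z=x$.

In the general case, fix $x$ and choose a most likely state at each time $0,\dots,n$. Either two choices coincide, or one is the last state, whose probability cannot decrease. So there are a state $z_x$ and times $t_x<t'_x\le N$ with

$$t'_x-t_x\le n,\qquad P^{t_x}(x,z_x)\ge1/N,\qquad P^{t'_x}(x,z_x)\ge1/N.$$

Run the chain for $B=4N^2L^2$ blocks. A block starting at $x$ lasts $t_x$ or $t'_x$ steps, according to a fair coin. The joint law of its length and end state contains, with weight $1/N$, a component in which the end state is $z_x$ and the length is still a fair choice. Call a block *free* when this component is used.

Let $W\sim\mathrm{Bin}(B,1/N)$ count the free blocks, let $\sigma\le BN$ be the total length, and let $X$ be the final state. Condition on all end states, on which blocks are free, and on the lengths of the other blocks. Some $w\ge W/n$ free blocks share a difference $\ell=t'_x-t_x$, and $\ell$ divides $L$. Conditionally, $\sigma$ is $\ell\,\mathrm{Bin}(w,1/2)$ plus an independent term.

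Shifting $\mathrm{Bin}(w,1/2)$ by one changes its law by at most $(w+1)^{-1/2}$ in total variation. The distance between $(X,\sigma)$ and $(X,\sigma+L)$ is therefore at most

$$L\,\mathbb E\sqrt{n/(W+1)}\le L\sqrt{nN/B}\le1/2.$$

Set $m=BN/L=4N^3L$. By the Markov property,

$$Q^{m+1}(x,\cdot)=\mathbb E\,P^{(m+1)L-\sigma}(X,\cdot),\qquad Q^m(x,\cdot)=\mathbb E\,P^{(m+1)L-(\sigma+L)}(X,\cdot).$$

These rows are within total variation $1/2$, so Lemma 2 applies with $\theta=1/(2N)$. It gives the bound $Cn^5L/k$.

**The second inequality in (2).** The sum is at most 2, so assume $k\ge8\Lambda$ and let $w=\lfloor k/(2\Lambda)\rfloor$. The matrix $\nabla^iQ^j=Q^{j-i}(Q-I)^i$ is a product of $i$ first differences with indices at least $\lfloor j/i\rfloor$. Thus $\|\nabla^iQ^j\|\le C(\Lambda/k)^i$ for $i\le3$ and $j\ge k/2$.

Write $a_j=Q^j(x,z)$ and $A_z=\max_{|j-k|\le w}|\nabla^2a_j|$. Then

$$\sum_zA_z\le\|\nabla^2Q^k\|+\sum_{|j-k|\le w}\|\nabla^3Q^j\|\le C\Lambda^2/k^2.$$

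For $1\le m\le w$ we have $0\le a_{k\pm m}\le a_k\pm m\nabla a_k+m^2A_z$, and so $|\nabla a_k|\le a_k/m+mA_z$.

If $a_k\le A_z$, the $z$th term in (2) is at most $|\nabla a_k|\le2A_z$. Otherwise take $m=\min\{w,\lceil\sqrt{a_k/A_z}\rceil\}$, with $m=w$ if $A_z=0$. This gives $|\nabla a_k|\le a_k/w+3\sqrt{a_kA_z}$, so the term is at most $2a_k/w^2+18A_z$. Sum over $z$. ∎

## B Proof of Theorem 1

If $P=0$, the sums vanish. Otherwise we treat one octave at a time, tilting the chain so that the octave is charged only for nearby probability mass.

Let $T\ge8$ be a power of two. Define $\rho>0$ by $\rho^L=1-1/T$, and put $F(k,y)=\rho^tf(k,y)$. Let $h=\sum_{t\ge1}(\gamma\rho)^tP^{t-1}E\mathbf 1$. Discard the phases with $h=0$, which contribute nothing to $f$, and set

$$P'(x,z)=\frac{\gamma\rho P(x,z)h(z)}{h(x)},\qquad E'(x,\cdot)=\frac{\gamma\rho E(x,\cdot)}{h(x)},\qquad\mu'(x)=\mu(x)h(x).$$

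Then $P'$ is substochastic, and in the lazy case its diagonal entries are at least $\eta/4$. With $Q=(P')^L$ and $W(x,y)=((P')^{r-1}E')(x;s',\mathbf o)$,

$$F(k,\cdot)=\mu'Q^{k-1}W,\qquad\sum_{j\ge0}Q^jW\mathbf 1=\mathbf 1.$$

In particular, $m_T:=\mu'Q^{T/2}\mathbf 1=\sum_{k>T/2}\sum_yF(k,y)$.

Let $Q_\pm=Q^{T/8}\pm Q^{T/8-1}$. For $k\ge T$ and $i\in\{0,1,2\}$,

$$\nabla^iF(k,\cdot)=\mu'Q^{T/2}\,Q_-^i\,Q^{k-1-T/2-iT/8}\,W.$$

Replacing $Q_-$ by $Q_+$ gives a quantity at most $2F^{[i]}(k,\cdot)$. Apply (4) to the sums over intermediate phases, sum over $k$ and $y$, and use (2) once for each factor $Q_-$. This yields

$$\sum_{k\ge T}\sum_y\frac{(\nabla^iF)^2}{F^{[i]}}\le C(\Lambda/T)^{2i}m_T.\tag{5}$$

To undo the tilt, note that $\rho^t\nabla^if=\big((1-1/T)\nabla+1/T\big)^iF$. Moreover $\rho^t\ge1/16$ for $k<2T$, and $f^{[i]}\ge F^{[j]}$ for $j\le i$. By (5), the range $T\le k<2T$ contributes at most $C\Lambda^{2i}m_T$ to the sum in the theorem. Finally, summing over powers of two,

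$$\sum_Tm_T\le\sum_{k,y}f(k,y)\sum_{8\le T<2k}e^{-(k-1)/T}\le C.\qquad∎$$

## C Proofs of Theorems 2 and 3

**The walk stops.** On singleton bins $v_k=0$. On a bin of length $h\ge2$ we have $h\le\delta k$, so $u_k\ge h^2/4\ge2v_k$. Thus $u_k/2\le w_k\le u_k$ for all $k$. On any bin,

$$v_k-v_{k-1}=(l+l')/2-k.\tag{6}$$

Hence $w_k-w_{k-1}\le2\delta^2k+\delta k/2\le k$. It follows that the position of the walk, reset to zero upon stopping, is a nonnegative supermartingale. It converges almost surely, so the walk stops. Let $U(k,j)$ be the probability of stopping at $j$ from $k$.

**Nearby rows of $U$ are comparable.** View the walk as an electrical network. Edge $\{k,k+1\}$ has conductance $w_k$, and each site is joined to the ground by conductance 1. Suppose $u_k>0$. From either end of this edge, the probability of crossing it before stopping is $w_k/(w_k+\mathcal C)$, where $\mathcal C$ is the effective conductance from that end to the ground with the edge removed.

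By Dirichlet's principle [12, Ch. 2], $\mathcal C$ is at most the energy of any finitely supported function equal to 1 at that end and 0 at the ground. Let the function fall linearly to zero over $m=\lceil\sqrt{u_k}\rceil$ edges. These edges have conductance at most $u_{k+m}\le4m^2$, so $\mathcal C\le m+4m$. The crossing probability is therefore at least

$$\frac{u_k}{u_k+10(1+\sqrt{u_k})}.$$

This is at least $\bar u_k/21$, where $\bar u_k=\min\{1,u_k\}$. Inside a bin of length $h\ge2$ it is at least $(1+40/h)^{-1}$. By the strong Markov property, rows $k$ and $k+1$ of $U$ each dominate $c\bar u_k$ times the other, and any two rows in the same bin are within a factor $e^{40}$.

**Reduction to local errors.** Fix $y$ and suppress it. Let $\bar f$ be the bin average of $f$, so that $\tilde f=\bar fU$. The comparisons above give $\tilde f\ge c\,fU$, and then $\tilde f\ge c\,dU$, where

$$d(k)=\bar f(k)+f(k)+\bar u_kf(k+1)+\bar u_{k-1}f(k-1).$$

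For weights $a$, define the symmetric operator $\Delta_af(k)=a_k\nabla f(k+1)-a_{k-1}\nabla f(k)$. Conditioning on the first step of the walk gives $(I-\Delta_w)U=I$. Since $f(k)\le\gamma^k$, we may sum against $f$ and rearrange, obtaining $(f-\Delta_wf)U=f$. Consequently

$$\tilde f-f=(g_1+g_2)U,\qquad g_1=\bar f-f-\Delta_vf,\qquad g_2=\Delta_uf.$$

By (4),

$$\sum_k\frac{(\tilde f-f)^2}{\tilde f}\le C\sum_k\frac{g_1^2+g_2^2}{d}.\tag{7}$$

Write $J_i(k)=(\nabla^if(k))^2/f^{[i]}(k)$.

**The term $g_1$.** It vanishes on singleton bins. On a bin $B=\{l,\dots,l'\}$ of length $h\ge2$, it depends only on $f|_B$, because $v_{l-1}=v_{l'}=0$. By (6), it vanishes when $f|_B$ is affine.

Let $A=\sum_{k=l+2}^{l'}|\nabla^2f(k)|$, and subtract from $f$ the affine function that agrees with it at $l$ and $l+1$. On $B$, the remainder is bounded by $hA$ and its first differences by $A$. Using (6) again,

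$$|g_1(k)|\le3hA+h^2|\nabla^2f(k+1)|\,\mathbf 1\{l<k<l'\}.$$

For the first part, use $d\ge\bar f$ and $A^2\le3h\bar f\sum_{k\in B}J_2(k)$, which follows from (4). For the second, use $d(k)\ge f^{[2]}(k+1)$ at interior points. Together,

$$\sum_{k\in B}g_1^2/d\le Ch^4\sum_{k\in B}J_2(k)\le C\delta^4\sum_{k\in B}k^4J_2(k).$$

Such bins contain only indices $k\ge2/\delta\ge16$.

**The term $g_2$.** It vanishes for $k\le1/\delta$. For larger $k$,

$$g_2(k)=u_{k-1}\nabla^2f(k+1)+(u_k-u_{k-1})\nabla f(k+1).$$

We have $d(k)\ge\bar u_{k-1}f^{[2]}(k+1)$ and $d(k)\ge\bar u_kf^{[1]}(k+1)$. Also

$$u_{k-1}^2/\bar u_{k-1}\le\delta^4k^4,\qquad (u_k-u_{k-1})^2/\bar u_k\le4\delta^2u_k/\bar u_k\le4\delta^4k^2.$$

So $g_2(k)^2/d(k)\le C\delta^4\big(k^4J_2(k+1)+k^2J_1(k+1)\big)$.

Summing over $y$ and applying Theorem 1 bounds the total of (7) by $C(\Lambda\delta)^4$. Since $f$ and $\tilde f$ have equal mass, $\sum f\ln(f/\tilde f)\le\sum(f-\tilde f)^2/\tilde f$. This proves Theorem 2. ∎

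**Proof of Theorem 3.** The loss is at most 2 and $D\ge1$, so assume $\delta\le1/8$. First take $K=\infty$. Given a policy $\pi$ for exact durations, let $\tilde\pi$ run $\pi$ on the outputs of Algorithm 1.

As in [11], interpret discounting as random stopping. A macro-action produces $(k,y)$ with probability $f(k,y)$, and otherwise the process stops. Pay the entire reward at the moment of stopping, in the amount $\mathbf R(s,\mathbf a)/(1-\mathbb E[\gamma^t\mid s,\mathbf a])$. This preserves the value of every policy. By (1), the payment lies in $[-V_{\max},V_{\max}]$.

Consider the trajectory of states, actions, observations, and durations *as supplied to $\pi$*. Its laws under $\pi$ and $\tilde\pi$ differ only in that $f$ is replaced by $\tilde f$. The stopping probabilities are equal, and the expected number of macro-actions started under $\pi$ is at most $D$.

By the chain rule and Theorem 2, the Kullback–Leibler divergence between the two laws is at most $CD(\Lambda\delta)^4$. By Pinsker's inequality, the two values differ by at most $C\sqrt D(\Lambda\delta)^2V_{\max}$.

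For finite $K$, follow $\tilde\pi$ until the first overflow and act arbitrarily afterwards. Only rewards after time $K$ are affected, at a cost of at most $2\gamma^KV_{\max}$. ∎

## D Proofs of Theorem 4 and Corollary 1

For part (a), let $\ell=n$ and $\mathcal P=\{1\}$. For part (b), let $\ell=4$ and let $\mathcal P$ be the set of primes in $(n/8,n/4]$. The *scales* are the powers of two $T\in[H^{1/4},H^{1/2}]$. Their number is $J=\Theta(\ln H)$.

**One macro-action.** A random *key* $\theta$ consists of:

- a uniform modulus $p\in\mathcal P$;
- an independent uniform frequency $\xi\in\{1/G,2/G,\dots,1\}$, with $G$ chosen below;
- independent uniform $\phi_{T,j}\in\{\pm1,\pm\mathrm i\}$, for each scale $T$ and $j\in\mathbb Z_p$.

The hidden start state contains $\theta$ and an independent uniform scale $T$. The phases are $\mathbb Z_\ell\times\mathbb Z_p$, starting from $(0,0)$. At each step the macro-action exits with probability $1/T$. Otherwise the second coordinate advances by one, and the first advances by one with probability $\lambda_T$. On exit from $(x,j)$, a hidden sign $Z\in\{\pm1\}$ is drawn with mean $\operatorname{Re}(\phi_{T,j}e^{2\pi\mathrm ix/\ell})$. The observation is constant.

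Choose $\lambda_T$ so that $\omega_T=1-\lambda_T+\lambda_Te^{2\pi\mathrm i/\ell}$ has argument $\xi\ell/T$. Since $\arg\omega_T\ge\operatorname{Im}\omega_T\ge4\lambda_T/\ell$, this is possible with $\lambda_T\le\ell^2/(4T)$. Then $|\omega_T|^2\ge1-\pi^2/T$. There are at most $n$ phases, and in part (a) each has holding probability at least $1/2$.

The duration is independent of $\theta$, with law

$$\nu(t)=\frac1J\sum_T\frac1T\Big(1-\frac1T\Big)^{t-1}\le\frac C{Jt}.$$

Let $I$ be the set of integers in $\bigcup_T[T,2T)$. Then $\nu(I)\ge c$. For $t\in[T,2T)$, the posterior probability $\pi_T(t)$ of scale $T$ is at least $c$, and $|\omega_T|^{t-1}\ge c$. The best prediction of $Z$ is

$$m_\theta(t)=\mathbb E[Z\mid\theta,t]=\sum_T\pi_T(t)\operatorname{Re}\big(\phi_{T,\,(t-1)\bmod p}\,\omega_T^{t-1}\big).$$

**Different durations need different predictions.** Fix $t\in[T,2T)$ and $t'\in I$. Average $(m_\theta(t)-m_\theta(t'))^2$ over the $\phi$'s, using $\mathbb E(\operatorname{Re}\sum_j\phi_jz_j)^2=\frac12\sum_j|z_j|^2$, and keep only scale $T$. If $p\nmid t-t'$, the average is at least $c$. Otherwise it is at least

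$$\tfrac12\big|\pi_T(t)\omega_T^{t-1}-\pi_T(t')\omega_T^{t'-1}\big|^2\ge c\sin^2\big(\xi\ell(t-t')/T\big).$$

Now $\int_0^1\sin^2(\xi z)\,d\xi\ge c\min\{1,z^2\}$. Only finitely many $z$ occur, so for large $G$ the grid averages obey the same bound with a smaller constant. Hence

$$\mathbb E_\theta(m_\theta(t)-m_\theta(t'))^2\ge c\min\{1,\ell|t-t'|/t\}^2+c\Pr(p\nmid t-t').\tag{8}$$

Let $\kappa$ be the density of the integers divisible by at least half of the members of $\mathcal P$. In part (a), $\kappa=1$. In part (b), the prime number theorem gives $|\mathcal P|\ge cn/\ln n$, so

$$\kappa\le2^{|\mathcal P|}(n/8)^{-|\mathcal P|/2}\le e^{-cn}.$$

For a small constant $c_0$, put $x=\min\{1/\ell,\ c_0J/(\kappa M)\}$. Call $t'$ *close* to $t\in I$ if $|t-t'|\le xt$ and at least half of $\mathcal P$ divides $t-t'$. For pairs in $I$ that are not close, the right side of (8) is at least $c(\ell x)^2$.

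The divisibility condition has period $\prod_{p\in\mathcal P}p$, which is 1 in part (a) and at most $e^n$ in part (b). By the assumption on $H$, this period is at most $xt$. So at most $4\kappa xt$ integers are close to $t$, and their $\nu$-mass is at most $C\kappa x/J\le Cc_0/M$.

**Every stopwatch confuses such durations.** Let $R$ be any randomized function of $t$ with $M$ values. Let $t'$ be a conditionally independent copy of $t$ given $R$. By Jensen's inequality, $\Pr(t,t'\in I)\ge\nu(I)^2\ge c$. On the other hand,

$$\Pr(t\in I,\ t'\text{ close to }t)=\sum_j\sum_{a\in I}\Pr(t=a\mid R=j)\Pr(R=j,\ t'\text{ close to }a)\le Cc_0.$$

For small $c_0$, the pair therefore lies in $I$ and is not close with probability at least $c$. Since $\theta$ is independent of $(t,t',R)$,

$$\mathbb E\operatorname{Var}(m_\theta(t)\mid\theta,R)=\tfrac12\mathbb E(m_\theta(t)-m_\theta(t'))^2\ge\beta:=c\min\Big\{1,\frac{\ell\ln H}{\kappa M}\Big\}^2.\tag{9}$$

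Note that $c/M^2\le\beta\le1$.

**The model.** There are $N=\lfloor(D-1)/3\rfloor$ rounds, each with a fresh hidden $(\theta,T)$ and three macro-actions.

1. The macro-action above runs.
2. A one-step action reveals $\theta$.
3. The planner makes a one-step guess $g$ from a finite grid in $[-1,1]$. A hidden score increases by one with probability $3/4-(Z-g)^2/8$.

The choice of action matters only in the third stage. After the last round, a nonterminating one-phase macro-action pays $R_{\max}$ per step if the score has reached a threshold $j_0$. All other rewards are zero. The model is finite, has decision horizon $D$, and is lazy in part (a).

Let $e_0=\mathbb E(Z-m_\theta(t))^2$. Make the grid fine enough that rounding $m_\theta(t)$ to it gives mean squared error at most $e_0+\beta/2$ in predicting $Z$. With exact durations, this rule scores in independent rounds with some probability $\alpha\in[1/4,3/4]$.

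Now take any stopwatch and any policy, and condition on all earlier rounds. The first reading $R$ of the current round is a randomized function of $t$ alone. Given $(\theta,R)$, the guess is independent of $(t,Z)$. By (9), its mean squared error is at least $e_0+\beta$. The conditional probability of scoring is thus at most $\alpha-\beta/16$, and the total score is stochastically dominated by $\mathrm{Bin}(N,\alpha-\beta/16)$.

Take $j_0=\lceil N\alpha\rceil$. For $|a-\alpha|\le1/(16\sqrt N)$, Stirling's formula gives

$$\frac{d}{da}\Pr(\mathrm{Bin}(N,a)\ge j_0)=N\Pr(\mathrm{Bin}(N-1,a)=j_0-1)\ge c\sqrt N.$$

The two probabilities of reaching the threshold therefore differ by at least $c\min\{1,\sqrt D\beta\}$.

It remains to account for discounting, which can only reduce the value of the stopwatch policy. Each round has expected length at most $\sqrt H+2$, and $\gamma^\tau\ge1-\tau/H$. So discounting costs the exact policy at most $3D/\sqrt H$ in normalized value. By the assumption on $H$ and the bound $\beta\ge c/M^2$, this is at most half of the gap. Finally, $\ell/\kappa=n$ in part (a) and $\ell/\kappa\ge e^{cn}$ in part (b). This proves Theorem 4. ∎

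**Proof of Corollary 1.** The lower bounds are Theorem 4. For the upper bounds, take $K=H^2$, so that $\gamma^K\le e^{-H}\le M^{-2}$. If $M\le CL\ln H$, the trivial bound 2 suffices. Otherwise (3) allows a choice of $\delta\le CL\ln H/M$, and Theorem 3 gives loss at most $C\sqrt D\,(L\Lambda\ln H/M)^2$. In the lazy case $L\Lambda=n$. In the general case $L\Lambda=e^{O(n)}$, by Chebyshev's bound $\operatorname{lcm}(1,\dots,n)=e^{O(n)}$. ∎
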